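# EFFICIENT ESTIMATION IN AN ADDITIVE MODEL WITH LINKED COMPONENTS UNDER MINIMAL SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the additive regression model with components $m,\beta m,\dots,\beta^{J-1}m$. The function $m$ is bounded and nonconstant, the design density is bounded above and below on a cube, and the errors have bounded conditional fourth moments and conditional variance bounded away from zero. Let $s>0$ and $\gamma\ge0$ be the $L^2$ smoothness of $m$ and of the design density. For independent data we show that $\beta$ can be estimated uniformly at the parametric rate if and only if $s+\gamma\ge1/2$. An efficient, uniformly asymptotically normal estimate exists if and only if $s+\gamma>1/2$. When $\gamma=0$ the minimax exponent is $\min(s,1/2)$. The estimate uses bounded weights that cancel a fine histogram approximation of $m$ exactly. For $s+\gamma>1/2$, its normal limit extends to geometrically absolutely regular autoregressions whose conditional variance has some positive smoothness.

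*Key words and phrases:* Additive Models; Autoregression; Balancing Weights; Minimax Rates; Rough Design; Semiparametric Efficiency.

*Short title.* Linked Additive Models Under Minimal Smoothness

## 1 INTRODUCTION

Let $Y$ be a response and $\mathbf X=(X_1,\dots,X_J)$ a vector of regressors, with $J\ge2$ fixed. Carroll, Härdle and Mammen (1999), motivated by a nonparametric GARCH model, studied the specification

$$E(Y\mid\mathbf X)=\alpha+\sum_{j=1}^J\beta^{j-1}m(X_j).\tag{1}$$

They estimate $\beta$ by comparing unrestricted fits of the components, and they obtain a normal limit at rate $n^{-1/2}$. Their theorem requires four continuous derivatives of $m$, two of the design density, and all moments of the errors. It also assumes a stochastic expansion of the fitted components, and it makes no claim of efficiency.

Yang (2002) later gave a direct local polynomial method for proportional components. Linton and Mammen (2005) treated infinitely many lags by profile likelihood and studied efficiency, and Wang, Feng, Song and Yang (2012) used splines. These results are for smooth $m$. General sieve theory (Ai and Chen, 2003) asks, among other things, that $m$ be estimated at rate $o(n^{-1/4})$, which takes more than half a derivative. We know of no earlier result that determines how much smoothness (1) needs.

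We answer this question under the boundedness and moment conditions of Section 7.1. Let $m$ and the design density have $L^2$ smoothness $s$ and $\gamma$.

* If $s+\gamma>1/2$, one estimate, which uses neither $s$ nor $\gamma$, is efficient and uniformly asymptotically normal. With a Lipschitz design density, $m$ may be any bounded nonconstant measurable function. If $s>1/2$, the density needs no smoothness.
* If $s+\gamma=1/2$ and $s>0$, the rate $n^{-1/2}$ is still attained, but no estimate is uniformly asymptotically normal at that rate.
* If $s+\gamma<1/2$ and $s>0$, the rate $n^{-1/2}$ is unattainable. For $\gamma=0$ the minimax rate is $n^{-s+o(1)}$.

Several ingredients have precedents in other models. A bias equal to a product of two approximation errors appears in Donald and Newey (1994). Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) proved a threshold of this form for a mean with missing data, and Liu, Mukherjee, Newey and Robins (2017) attained it without smoothness of the covariate density. Balancing weights are standard in causal inference (Zubizarreta, 2015). Aronow and Lopatto (2026) obtain lower bounds for variance estimation under rough design by matching moments on small clusters of observations.

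None of these results covers (1), where each observation involves the same unknown function at $J$ different points. This feature leads us to match moments indexed by trees. For that step we adapt the disjoint union argument of Erdős, Lovász and Spencer (1979).

Section 2 describes the estimate, and Section 3 gives its properties for regression data. Section 4 contains the lower bounds, and Section 5 treats autoregression. Assumptions and proofs are collected in the appendix.

## 2 THE METHOD

We impose (1) on a cube, rescaled to be $Q=[0,1]^J$. Observations with $\mathbf X\notin Q$ contribute zero to every sum and expectation below. On $Q$, write $p$ for the design density, $\mu$ for the regression function, $\epsilon=Y-\mu(\mathbf X)$ for the error, and $\sigma^2(\mathbf x)$ for its conditional variance. We normalize $\int_0^1m=0$. The Lebesgue $L^2$ norm is $\|\cdot\|$.

For $k$ a power of two, $\Pi_k$ averages a function over the $k$ equal cells of $[0,1]$, or over the $k^J$ equal cells of $Q$. A $k$-histogram is a function that is constant on these cells. Put

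$$A_b\theta(\mathbf x)=\sum_{j=1}^Jb^{j-1}\theta(x_j),\qquad g(\mathbf x)=\sum_{j=2}^J(j-1)\beta^{j-2}m(x_j).$$

Thus $\mu=\alpha+A_\beta m$, and $g$ is the derivative of $\mu$ in $\beta$.

### 2.1 A Pilot Fit

Set aside $N=\lfloor\sqrt n\rfloor$ observations, and let $K$ be the largest power of two not exceeding $N^{1/(4J)}$. Let $\widetilde\mu$ and $\widetilde\sigma^2$ be the sample mean and variance of $Y$ on each of the $K^J$ cells. Obtain $\widetilde m_j$ by integrating $\widetilde\mu$ over all coordinates but the $j$th and centering. Define

$$\widetilde\beta=\frac{\int\widetilde m_1\widetilde m_2}{\int\widetilde m_1^2},\qquad \widetilde g(\mathbf x)=\sum_{j=2}^J(j-1)\widetilde\beta^{j-2}\widetilde m_1(x_j),\qquad w=\widetilde\sigma^{-2}.$$

Undefined quantities may be set to one. The estimate $\widetilde\beta$ is a version of the least squares estimate of Carroll, Härdle and Mammen. For independent data we need only its consistency.

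### 2.2 Bounded Balancing Weights

Let $\mathbb P_n$ be the mean over the remaining $n_1=n-N$ observations. Choose a power of two $k\ge K$ and a level $M>0$. Huber's loss is $H(u)=u^2$ for $|u|\le M$ and $H(u)=2M|u|-M^2$ otherwise. For a trial value $b$, minimize

$$\mathbb P_n\,w\,H(\widetilde g-a-A_b\theta)$$

over constants $a$ and $k$-histograms $\theta$. Ties are broken using only the pilot and the cells of the regressors. Let $h_b$ be the residual, clipped to $[-M,M]$. The first order conditions give

$$\mathbb P_n\,wh_b(a+A_b\theta)=0\quad\text{for all constants $a$ and all $k$-histograms $\theta$}.\tag{2}$$

Put

$$S(b)=\mathbb P_n\,wh_bY,\qquad V(b)=\mathbb P_n\,wh_b^2.$$

Compute $S$ at the points of $n^{-1/2}\mathbb Z$ within distance one of $\widetilde\beta$, and interpolate linearly. The estimate $\widehat\beta$ is a zero of the interpolant nearest to $\widetilde\beta$, or $\widetilde\beta$ if there is no zero. Let $\widehat I$ be the value of $V$ at a grid point nearest to $\widehat\beta$.

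By (2), the histogram part of $m$ drops out of $S(\beta)$. What is left of $m$ has mean zero on every cell, so it causes bias only through the variation of $p$ within cells. This is why $s$ and $\gamma$ add.

## 3 ASYMPTOTIC THEORY FOR REGRESSION DATA

Here the observations are i.i.d. Let $\mathcal P$ be the class of distributions satisfying Condition A of the appendix. Its main requirement is

$$\|m-\Pi_km\|\le Rk^{-s},\qquad\|p-\Pi_kp\|\le Rk^{-\gamma}\tag{3}$$

for all powers of two $k$, where $s,\gamma\in[0,1]$. Hölder and Sobolev balls of these orders satisfy (3). For $0<s<1/2$ the first inequality describes a ball of the Besov space $B^s_{2,\infty}$. An exponent equal to zero imposes no smoothness.

Define

$$I=\min_{a\in\mathbb R,\ \theta\in L^2[0,1]}\int_Q(g-a-A_\beta\theta)^2\sigma^{-2}p,$$

and let $e=g-a-A_\beta\theta$ at the minimum. Define $I_k$ and $e_k$ in the same way, with $\theta$ restricted to $k$-histograms. For each fixed distribution, $I_k\downarrow I$ and $\|e_k-e\|\to0$.

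**THEOREM 1** *Let $s+\gamma>1/2$, and suppose that $k=o(n)$, $M\to\infty$ and $Mk^{-(s+\gamma)}=o(n^{-1/2})$. Then, uniformly over $\mathcal P$,*

$$n^{1/2}(\widehat\beta-\beta)=I_k^{-1}n^{-1/2}\sum_{i=1}^n\sigma^{-2}(\mathbf X_i)e_k(\mathbf X_i)\epsilon_i+o_P(1),\qquad\widehat I=I_k+o_P(1),$$

*and $(n\widehat I)^{1/2}(\widehat\beta-\beta)$ converges in distribution to $N(0,1)$. For each fixed distribution in $\mathcal P$, $n^{1/2}(\widehat\beta-\beta)$ converges to $N(0,I^{-1})$.*

One choice works whenever $s+\gamma>1/2$:

$$M=\lambda_n=\exp\sqrt{\log n},\qquad n/(2\lambda_n)<k\le n/\lambda_n.\tag{4}$$

If $s>0$ and $\gamma>1/2$, one may instead take $M=\log n$ and the usual histogram resolution $k\asymp n^{1/(2s+1)}$. In that case there is no undersmoothing.

The variance $I^{-1}$ is the semiparametric bound for model (1) on $Q$. The argument is standard (compare Chamberlain, 1992). Clip $\epsilon$ at a high level, then center and scale it to obtain a bounded $\varphi$ with $E(\varphi\mid\mathbf X)=0$ and $E(\varphi\epsilon\mid\mathbf X)=1$. As the level grows, $E(\varphi^2\mid\mathbf X)\to\sigma^{-2}$ uniformly. For Lipschitz $\theta$, let $\mu_t$ correspond to $(\alpha-ta,\beta+t,m-t\theta)$. The submodel $\{1+(\mu_t-\mu)\varphi\}\,dP$ has regression function $\mu_t$ and score $(g-a-A_\beta\theta)\varphi$. The infimum of the Fisher information over these submodels is at most $I$. By the convolution theorem, no regular estimate has asymptotic variance below $I^{-1}$.

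The weights remain well behaved when the number of cells is proportional to $n$. This gives a rate at the threshold and below it.

**THEOREM 2** *Let $s+\gamma>0$. There are constants $M_0$ and $c_0$, depending only on $J$ and $R$, with the following property. If $M=M_0$ and $c_0n/2<k\le c_0n$, then uniformly over $\mathcal P$,*

$$\widehat\beta-\beta=O_P\big(n^{-\min(1/2,\,s+\gamma)}\big).$$

## 4 LOWER BOUNDS FOR REGRESSION DATA

In this section $s>0$, the constant $R$ exceeds a constant depending only on $J$, and the modulus in Condition A(v) satisfies $\omega(k)\ge Rk^{-s}$. Infima are over all estimates $\check\beta$ based on $n$ i.i.d. observations.

**THEOREM 3** *Put $t=s+\gamma$.*

*(a) If $t<1/2$, then for some $c>0$,*

$$\liminf_{n\to\infty}\inf_{\check\beta}\sup_{P\in\mathcal P}P\big(|\check\beta-\beta|\ge cn^{-2t/(1+2t)}\big)\ge1/4.$$

*(b) If $t\le1/2$, there are no estimates $\check\beta$ and uniformly bounded positive numbers $v_n(P)$ such that $n^{1/2}(\check\beta-\beta)/v_n(P)$ converges to $N(0,1)$ uniformly over $\mathcal P$.*

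*Both statements hold even if $Y$ is binary, the regressors are independent and supported on $Q$, and $m$ and $p$ lie in Hölder balls of orders $s$ and $\gamma$.*

Theorems 1–3 give the two equivalences stated in the abstract. The exponent in Theorem 3(a) is the one suggested by matching pairs of observations with nearby regressors. When the design density has no smoothness and the regressors may be dependent, the problem is harder than that.

**THEOREM 4** *Let $\gamma=0$ and $s<1/2$. For every $s'>s$,*

$$\liminf_{n\to\infty}\inf_{\check\beta}\sup_{P\in\mathcal P}P\big(|\check\beta-\beta|\ge n^{-s'}\big)\ge1/2.$$

For $\gamma=0$ the minimax exponent is therefore $\min(s,1/2)$, and the estimate of Theorem 2 attains it. Theorem 4 concerns the $L^2$ class (3). Its proof uses step functions and does not cover the smaller Hölder class.

## 5 ASYMPTOTICS FOR AUTOREGRESSION

Now let $W_t=(\mathbf X_t,Y_t)$ be a stationary series. In an autoregression, $\mathbf X_t=(Y_{t-1},\dots,Y_{t-J})$. In the finite lag approximation to nonparametric GARCH, $Y_t$ is a squared return and $\mathbf X_t$ contains lagged returns.

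Later regressors depend on earlier errors, so balancing over the whole series would make the weights depend on the errors. We balance within widely spaced subseries instead. Let $d=\lceil\log^2n\rceil$, and compute the pilot from $W_d,W_{2d},\dots,W_{Nd}$. For $l=1,\dots,d$, compute $S_l$ and $V_l$ as in Section 2.2 from

$$W_{(N+i)d+l},\qquad i=1,\dots,n_1,\qquad n_1=\lfloor n/d\rfloor-N-1.$$

Define $\widehat\beta$ and $\widehat I$ from the averages $S=d^{-1}\sum_lS_l$ and $V=d^{-1}\sum_lV_l$.

**THEOREM 5** *Suppose that Condition B of the appendix holds with $s+\gamma>1/2$, and choose $k$ and $M$ by (4). Then $n^{1/2}(\widehat\beta-\beta)$ converges in distribution to $N(0,I^{-1})$, and $\widehat I\to I$ in probability.*

Condition B asks for geometric absolute regularity, which is stronger than the geometric strong mixing used by Carroll, Härdle and Mammen. It holds for stationary geometrically ergodic Markov chains.

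## 6 DISCUSSION

Parametric inference for the link in (1) needs just over half a derivative, which may be shared in any way between $m$ and the design density. The estimate requires no density estimate and no assumed expansion of a smoother. The fine histograms serve only to construct weights.

Three questions remain open. When $s,\gamma>0$ and $t=s+\gamma<1/2$, we have shown only that the minimax exponent lies between $t$ and $2t/(1+2t)$. Our lower bounds are for independent data. Finally, $J$ is fixed, so the infinite lag model of Linton and Mammen (2005) is not covered.

## 7 APPENDIX

### 7.1 Assumptions

Fix $R\ge2$, $s,\gamma\in[0,1]$, and a sequence $\omega(k)\downarrow0$.

**Condition A**

(i) On $Q$, the vector $\mathbf X$ has a density $p$ with $R^{-1}\le p\le R$. It may also take values outside $Q$.

(ii) Model (1) holds on $Q$, with $|\alpha|,|\beta|,\sup|m|\le R$, $\int m=0$ and $\|m\|\ge R^{-1}$.

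(iii) On $Q$, $\sigma^2\ge R^{-1}$ and $E(\epsilon^4\mid\mathbf X)\le R$.

(iv) The inequalities (3) hold.

(v) $\|m-\Pi_km\|+\|\sigma^2-\Pi_k\sigma^2\|\le\omega(k)$ for all powers of two $k$.

Any single distribution satisfying (i)–(iv) satisfies (v) for some $\omega$. Part (v) serves only to make limits uniform, and the estimate does not use $\omega$.

**Condition B**

(i) $(W_t)$ is strictly stationary and absolutely regular, with geometrically decreasing coefficients.

(ii) $E(\epsilon_t\mid\mathbf X_t,W_{t-1},W_{t-2},\dots)=0$, where $\epsilon_t=0$ if $\mathbf X_t\notin Q$.

(iii) The law of $W_1$ satisfies Condition A with $\omega(k)=Rk^{-a}$ for some $a>0$.

Unless stated otherwise, positive constants $c$ and $C$ depend only on $J$ and $R$, and $n$ is large.

Centered functions of different coordinates are orthogonal under Lebesgue measure. Writing $\theta_0=\theta-\int\theta$ and keeping only the first two coordinates, we get

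$$\|g-a-A_\beta\theta\|^2\ge\|\theta_0\|^2+\|m-\beta\theta_0\|^2\ge\|m\|^2/(1+\beta^2).$$

Hence $c_*\le I\le I_k\le C$ for a constant $c_*>0$.

### 7.2 The Pilot Fit

Put $\xi=\|\widetilde g-g\|+\|w-\sigma^{-2}\|$.

**LEMMA 1** *For i.i.d. data, with probability at least $1-CN^{-1/4}$,*

$$|\widetilde g|\le C,\qquad c\le w\le C,\qquad|\widetilde\beta-\beta|+\xi\le C\{\omega(K)+N^{-1/8}\}.$$

*Proof.* Each cell $E$ has probability at least $K^{-J}/R$. For $l=0,1,2$, the pilot mean of $Y^l1_E/P(E)$ therefore has variance at most $CK^J/N$. By Chebyshev's inequality, all these means are within $N^{-1/8}$ of their expectations, except with probability $CK^{2J}N^{-3/4}\le CN^{-1/4}$.

On this event, $\widetilde\mu$ and $\widetilde\sigma^2$ are uniformly within $CN^{-1/8}$ of $E(\mu\mid\text{cell})$ and $E(\sigma^2\mid\text{cell})+\operatorname{var}(\mu\mid\text{cell})$. Both of these functions are bounded, and the second is at least $R^{-1}$. By A(i) and A(v), they are within $C\omega(K)$ of $\mu$ and $\sigma^2$ in $L^2$. Integration and centering form an $L^2$ contraction that maps $\mu$ to $\beta^{j-1}m$. Since $\|m\|\ge R^{-1}$, the bounds for $\widetilde\beta$ and $\widetilde g$ follow. ∎

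### 7.3 A Truncation Lemma

**LEMMA 2** *Let $G$ and $v$ be functions on $Q$ with $|G|\le C$ and $c\le v\le C$, and let $|b|\le R+1$. There is a constant $T_0$ such that the following holds for $T\ge T_0$. For every constant $a$ and $k$-histogram $\theta$, there are a constant $a'$ and a $k$-histogram $\theta'$ with $|a'|,|\theta'|\le T$ and*

$$\int(G-a'-A_b\theta')^2vp\le\int\min\{(G-a-A_b\theta)^2,T^2\}\,vp+CT^{-2}.$$

*Proof.* If the integral on the right exceeds $\int G^2vp$, take $a'=0$ and $\theta'=0$. Otherwise that integral is at most $C$. Put $\phi(z)=\min(z^2,T^2)$, so that $\phi(z+z')\le2\phi(z)+2\phi(z')$. For $\mathbf U$ uniform on $Q$, we get $E\phi\{a+A_b\theta(\mathbf U)\}\le C$.

Replace $U_1$ by an independent copy $U_1'$ and subtract. This gives $E\phi\{\theta(U_1)-\theta(U_1')\}\le C$. Fix a value $u$ of $U_1'$ for which the conditional expectation is at most $C$. Subtract $\theta(u)$ from $\theta$ and absorb the change into $a$. Now $\int\phi(\theta)\le C$, and consequently $\phi(a)\le C$. For $T_0$ large this implies $|a|\le C$.

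Put $\kappa=\{2\sum_j(R+1)^{j-1}\}^{-1}$, $a'=a$, and $\theta'=\theta1\{|\theta|\le\kappa T\}$. Then

$$|G-a'-A_b\theta'|\le T,\qquad\|\theta'\|\le C,\qquad\operatorname{Leb}\{|\theta|>\kappa T\}\le CT^{-2}.$$

Where every $|\theta(x_j)|\le\kappa T$, the two integrands in the lemma agree. Where $|\theta(x_j)|>\kappa T$, the left integrand is at most $C+C\sum_{l\ne j}\theta'(x_l)^2$, which does not depend on $x_j$. Its integral over that set is thus at most $CT^{-2}$. Sum over $j$. ∎

### 7.4 Expansion of the Estimating Function

In this section $\widetilde g$ and $w$ are fixed $k$-histograms with $|\widetilde g|\le C$ and $c\le w\le C$. The mean $\mathbb P_n$ is over $n_1\ge k$ i.i.d. observations. Put $Z_0=\mathbb P_n\sigma^{-2}e_k\epsilon$.

**LEMMA 3** *For $|b-\beta|\le1$ there is a decomposition*

$$S(b)=(\beta-b)D(b)+Z(b)+B(b)$$

*in which*

$$E\sup_b|B(b)|\le CMk^{-(s+\gamma)},\qquad n_1EZ(b)^2\le C.\tag{5}$$

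*There is also a constant $T_1$ such that, for each $T\in[T_1,M]$, some random variable $\Delta\ge0$, not depending on $b$, satisfies*

$$E\Delta\le C(\xi+\sqrt{k/n_1}),\qquad\operatorname{var}\Delta\le C(\xi^2+n_1^{-1}),\tag{6}$$

*and, with $\zeta(b)=T^{-2}+T^2(\Delta+|b-\beta|)$,*

$$|D(b)-I_k|+|V(b)-I_k|\le C\zeta(b),\qquad n_1E\{Z(b)-Z_0\}^2\le CE\zeta(b).\tag{7}$$

*Proof. Step 1: the decomposition.* Let

$$r=m-\Pi_km,\qquad\bar r=E\{A_\beta r(\mathbf X)\mid\text{cell}\},\qquad\eta=\epsilon+A_\beta r-\bar r.$$

Then $Y=\alpha+A_\beta\Pi_km+\bar r+\eta$. By (2), the decomposition holds with

$$D(b)=\mathbb P_nwh_b\frac{(A_\beta-A_b)\Pi_km}{\beta-b},\qquad Z(b)=\mathbb P_nwh_b\eta,\qquad B(b)=\mathbb P_nwh_b\bar r.$$

At $b=\beta$ the quotient is read as $\Pi_kg$.

The function $A_\beta r$ has Lebesgue integral zero on each cell. Therefore

$$E|\bar r|=\sum_{\text{cells }E}\Big|\int_EA_\beta r\,(p-\Pi_kp)\Big|\le\|A_\beta r\|\,\|p-\Pi_kp\|\le Ck^{-(s+\gamma)}.$$

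Since $|h_b|\le M$, this proves the first bound in (5).

Put $\Gamma(b)=\mathbb P_nwh_b\widetilde g$. By (2), $\widetilde g$ may be replaced here by the unclipped residual, so $\Gamma(b)\ge V(b)$. The Cauchy–Schwarz inequality gives $\Gamma(b)\le CV(b)^{1/2}$, and hence $V(b)\le C$. Given the cells of all observations, the weights are fixed and the $\eta_i$ are independent and centered, with bounded variances. This proves the second bound in (5).

*Step 2: a uniform deviation bound.* Define

$$\Delta=\xi+\{\mathbb P_n(\widetilde g-\Pi_kg)^2\}^{1/2}+T^{-2}\sup_v\big|(\mathbb P_n-E)\,w\min\{(\widetilde g-v)^2,T^2\}\big|,$$

where $v$ ranges over the sums $\sum_j\theta_j(x_j)$ of $k$-histograms. These form a linear space of dimension at most $Jk$.

We use two standard facts (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). If $f$ is fixed and $v$ ranges over a linear space of dimension $q$, the sets $\{f+v>0\}$ have VC dimension at most $q+1$. Over a class of sets of VC dimension $q$, the expected maximal deviation of the empirical measure is at most $C\sqrt{q/n_1}$. Now

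$$w\min\{(\widetilde g-v)^2,T^2\}=\int_0^C\!\!\int_0^{T^2}1\{w>u\}\big(1\{\widetilde g-v>\sqrt z\}+1\{v-\widetilde g>\sqrt z\}\big)\,dz\,du.$$

So the last term of $\Delta$ has mean at most $C\sqrt{k/n_1}$. Its variance is at most $C/n_1$ by the Efron–Stein inequality. The middle term has second moment at most $C\|\Pi_k(\widetilde g-g)\|^2\le C\xi^2$. This proves (6).

*Step 3: approximation of the weights.* If $|a|,|\theta|\le T$, then

$$\Big|\int(\widetilde g-a-A_b\theta)^2wp-\int(g-a-A_\beta\theta)^2\sigma^{-2}p\Big|\le CT^2(\xi+|b-\beta|).\tag{8}$$

Since $T\le M$, the square of $h_b$ is at least the squared residual truncated at $T^2$. The definition of $\Delta$, Lemma 2 and (8), applied in that order, give

$$V(b)\ge I_k-C\zeta(b).\tag{9}$$

Next apply Lemma 2 to $(g,\sigma^{-2},\beta)$ and the minimizer defining $I_k$, with $cT$ in place of $T$. We obtain $a^\circ,\theta^\circ$, bounded by $cT$, such that $e^\circ=g-a^\circ-A_\beta\theta^\circ$ satisfies $\int(e^\circ)^2\sigma^{-2}p\le I_k+CT^{-2}$. By Pythagoras' theorem,

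$$\|e^\circ-e_k\|^2\le CT^{-2},\qquad|e^\circ|\le CT.\tag{10}$$

Put $f_b=\widetilde g-a^\circ-A_b\theta^\circ$. For $c$ small and $T_1$ large, $|f_b|\le T$ whenever $|b-\beta|\le1$. The definition of $\Delta$ and (8) then give $\mathbb P_nwf_b^2\le I_k+C\zeta(b)$. By (2), $\mathbb P_nwh_bf_b=\Gamma(b)\ge V(b)$. Using (9), we find

$$0\le\mathbb P_nw(h_b-f_b)^2=V(b)-2\Gamma(b)+\mathbb P_nwf_b^2\le\mathbb P_nwf_b^2-V(b)\le C\zeta(b).\tag{11}$$

It follows that

$$I_k-C\zeta(b)\le V(b)\le\Gamma(b)\le\mathbb P_nwf_b^2\le I_k+C\zeta(b).$$

The quotient defining $D(b)$ is uniformly within $C|b-\beta|$ of $\Pi_kg$. By Cauchy–Schwarz, $|D(b)-\Gamma(b)|\le C(\Delta+|b-\beta|)$. This proves the first bound in (7).

*Step 4: the stochastic term.* Write

$$Z(b)-Z_0=\mathbb P_nw(h_b-f_b)\eta+\mathbb P_nwf_b(\eta-\epsilon)+\mathbb P_n(wf_b-\sigma^{-2}e_k)\epsilon.$$

Conditioning on the cells and using (11), the first term has second moment at most $CE\zeta(b)/n_1$.

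The second term is a mean of centered i.i.d. variables with variance at most $CT^2\|r\|^2$. Here $\|r\|\le\|g-\Pi_kg\|\le\|g-\widetilde g\|\le\xi$.

The third term is also a mean of centered i.i.d. variables. By (10), their variance is at most $CT^{-2}+CT^2(\xi+|b-\beta|)^2$. Since $\xi$ is bounded, the second bound in (7) follows. ∎

### 7.5 Proof of Theorems 1 and 2

Condition on a pilot in the event of Lemma 1. All bounds below are uniform over $\mathcal P$.

In Lemma 3, first fix $T\ge T_1$ so large that $CT^{-2}\le c_*/4$. Then fix $\rho\le1/2$ so small that $CT^2\rho\le c_*/4$. Take $M_0=T$. By (6), for $c_0$ small and $k\le c_0n$, we have $CT^2\Delta\le c_*/4$ with probability tending to one. Under the assumptions of either theorem, therefore,

$$D(b)\ge c_*/4\quad\text{for all }|b-\beta|\le\rho\tag{12}$$

with probability tending to one.

Let $r_n=n^{-1/2}+Mk^{-(s+\gamma)}$ and $L\ge1$. By (5), the probability that $|Z(b)|\ge c_*|b-\beta|/16$ at some grid point with $Lr_n\le|b-\beta|\le\rho$ is at most

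$$\sum_{b\in n^{-1/2}\mathbb Z:\ |b-\beta|\ge Lr_n}\frac C{n(b-\beta)^2}\le\frac CL.\tag{13}$$

Also $P(\sup_b|B(b)|\ge c_*Lr_n/16)\le C/L$. Outside these events, (12) shows that $S(b)$ has the strict sign of $\beta-b$ at all those grid points.

The interpolant then has a zero within $(L+1)r_n$ of $\beta$. Every zero within $\rho/2$ of $\beta$ also lies in this interval. Since $r_n\to0$ and $\widetilde\beta$ is consistent,

$$P\{|\widehat\beta-\beta|>(L+1)r_n\}\le C/L+o(1).$$

This proves Theorem 2.

In Theorem 1, $r_n\sim n^{-1/2}$. Use Lemma 3 again, now with $T\le M$ tending to infinity so slowly that $E\zeta(b)\to0$ for $|b-\beta|=O(n^{-1/2})$. For fixed $L$, only boundedly many grid points lie within $(L+3)r_n$ of $\beta$. At these points,

$$S(b)=Z_0+(\beta-b)I_k+o_P(n^{-1/2}),\qquad V(b)=I_k+o_P(1).\tag{14}$$

The main term for $S$ is affine in $b$, so the expansion also holds for the interpolant. Letting $L\to\infty$ gives

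$$\widehat\beta-\beta=Z_0/I_k+o_P(n^{-1/2}),\qquad\widehat I=I_k+o_P(1).$$

Adding the $N=o(n)$ pilot observations to $Z_0$ changes it by $o_P(n^{-1/2})$.

The variable $\sigma^{-2}e_k\epsilon$ is centered and has variance $I_k\in[c_*,C]$. For every large $T$, (10) places it within $C/T$ in $L^2(P)$ of a variable with fourth moment at most $CT^4$. Its square is therefore uniformly integrable over $k$ and $\mathcal P$. Lindeberg's theorem applies along every sequence in $\mathcal P$, which gives the uniform normal limit. The last statement of Theorem 1 follows from $I_k\to I$. ∎

### 7.6 Proof of Theorem 3

The construction follows the correlated sign priors of Robins et al. (2009). Windows whose squares sum to one, and the counting of connected components, are also used by Aronow and Lopatto (2026).

*The priors.* In this proof $k\ge n$ is any integer. Regard $[0,1]$ as a circle. For $i=0,\dots,k-1$, put $z=kx-i$ and take the two functions

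$$\cos(\pi z/2)\cos(3\pi z/2),\qquad\cos(\pi z/2)\sin(3\pi z/2)$$

on $|z|\le1$, extended by zero. Call these $2k$ functions $\varphi_l$. Each integrates to zero and has Lipschitz constant at most $Ck$. At most four are nonzero at any point, and $\sum_l\varphi_l^2=1$. For a sign vector $u$, put $\Phi_u=\sum_lu_l\varphi_l$. Then $|\Phi_u|\le2$, and $E\Phi_u(x)^2=1$ for uniform random signs.

Let

$$\tau=k^{-s},\quad\delta=ck^{-t},\quad\beta_0=\tfrac12,\quad\beta_1=\tfrac12+\delta,\quad a_j=\{(\beta_0/\beta_1)^{j-1}-1\}/\tau.$$

For $c$ small, $|a_j|\le C\delta/\tau\le k^{-\gamma}/4$. With $\bar m(x)=x/12$, define

$$p_v(\mathbf x)=\prod_j\{1+a_j\Phi_v(x_j)\},\qquad m_u=\bar m(1+\tau\Phi_u).$$

Under hypothesis $h\in\{0,1\}$, the design density is $p_v$, and $Y\in\{-1,1\}$ has conditional mean $A_{\beta_h}m_u$. This mean is at most $1/2$ in absolute value. The functions $m_u$ and $\sigma^2$ lie in a fixed Hölder ball of order $s$, and $p_v$ lies in one of order $\gamma$. After centering $m_u$, all these distributions belong to $\mathcal P$.

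Under $h=0$, let $u$ and $v$ be independent and uniform. Under $h=1$, let $u=v$ be uniform. The design has the same law under both mixtures.

*Comparison of the mixtures.* Join two observations if some $\varphi_l$ is nonzero at a coordinate of each. Different components of this graph depend on disjoint sets of signs. Given the design, the law of the responses is therefore a product over components.

A component with $d$ observations contributes the factor $E_h(FG_h)$ to the joint density, where

$$F=\prod_ip_v(\mathbf x_i),\qquad G_h=\prod_i\{1+y_iA_{\beta_h}m_u(\mathbf x_i)\}/2.$$

We have $|G_1-G_0|\le Cd\delta$ and $|F-1|\le C^d\delta/\tau$. Moreover, $G_0$ is within $Cd\tau$ of a quantity that does not depend on $u$. Hence

$$|E_1FG_1-E_0FG_0|\le|E_1F(G_1-G_0)|+|\operatorname{cov}_1(F,G_0)|\le C^d\delta.$$

Both $F$ and $G_h$ are at least $C^{-d}$. So the two conditional laws on this component have squared Hellinger distance at most $C^d\delta^2$.

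Suppose that $d=1$ and that no $\varphi_l$ is nonzero at two coordinates of the observation. Then $EF=1$. The conditional mean of $Y$ under $h=1$ is

$$\sum_j\beta_1^{j-1}(1+a_j\tau)\bar m(x_j)=A_{\beta_0}\bar m(\mathbf x),$$

which is also the mean under $h=0$. Such a component contributes nothing. The expected number of other components with $d=1$ is at most $Cn/k$.

Given $v$, the regressors are i.i.d. with bounded density. Counting spanning trees, the expected number of components of size $d\ge2$ is at most

$$\binom ndd^{d-2}(C/k)^{d-1}\le n(C'n/k)^{d-1}.$$

Squared Hellinger distance is subadditive over products. For $k/n$ above a constant, summing over $d$ bounds the squared Hellinger distance between the mixtures by $C\delta^2n^2/k$. Their total variation distance thus satisfies

$$\mathrm{TV}\le Cnk^{-1/2-t}.\tag{15}$$

*Conclusion.* For (a), take $k$ to be a large constant multiple of $n^{2/(1+2t)}$, so that $\mathrm{TV}\le1/2$. Any estimate then errs by at least $\delta/2$ with probability at least $1/4$ under one of the mixtures.

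Part (a) implies (b) when $t<1/2$. For $t=1/2$, take $k=\Lambda n$ with $\Lambda$ a large integer. Suppose that an estimate as in (b) exists, with $v_n(P)\le\bar v$. The probability of $\{\check\beta\le\beta_0\}$ tends to $1/2$ under the first mixture. Under the second it is at most

$$P\{N(0,1)\le-c\Lambda^{-1/2}/\bar v\}+o(1).$$

For large $\Lambda$ the difference is at least a constant multiple of $\Lambda^{-1/2}$. But (15) bounds it by $C/\Lambda$, a contradiction. ∎

### 7.7 Proof of Theorem 4

Fix an integer $L$ with $s(1+2/L)<s'$, and put $\beta_0=1/2$. Constants may now depend on $L$. We construct two priors under which the data have exactly the same density on an event of probability tending to one.

*Tree polynomials.* Consider $2U$ types, $U$ of each of two colors, where $U$ is a power of two. Put $\bar m(z)=\pm1/12$ according to the color of the type $z$. Let $q$ be a real function of $J$-tuples $\mathbf z$ of types, and let $\rho$ be a real function of types. For $b\in\mathbb R$ and $D\in\mathbb R^J$, define

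$$\nu(\mathbf z)=\sum_j\{b^{j-1}\rho(z_j)+D_j\bar m(z_j)\}.$$

A *marked tree* $F$ consists of colored vertices and at least one edge. Each edge is an ordered $J$-tuple of distinct vertices, and is either marked or unmarked. The vertex–edge incidence graph is required to be a tree. In particular, a tree with $l$ edges has $1+(J-1)l$ vertices. Put

$$t_F(q,\rho;b,D)=\sum_f\prod_{\text{edges }e}q\{f(e)\}\prod_{\text{marked }e}\nu\{f(e)\},$$

where the sum is over all color preserving maps $f$ from vertices to types. Let $\mathcal F$ contain one representative of each isomorphism class of marked trees with at most $L$ edges.

**LEMMA 4** *For some $U$ there is a point $(q_0,\rho_0)$ with the following properties. The entries of $q_0$ lie in $(1/2,2)$ and average to one, and $|\rho_0|<1$. At this point, with $b=\beta_0$ and $D=0$, the derivative of $(t_F)_{F\in\mathcal F}$ in $(q,\rho)$ is surjective.*

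*Proof.* Fix $b=\beta_0$ and $D=0$. We first show that the polynomials $t_F$ are linearly independent when $U=U_0\ge1+(J-1)L$.

Suppose that $\sum_F\lambda_Ft_F=0$. Take an unmarked tree $F_0$ with at most $L$ edges and an injective color preserving map $f_0$. Consider the coefficient of the monomial $\prod_{e\in F_0}q\{f_0(e)\}$. A pair $(F,f)$ that produces this monomial maps the edges of $F$ bijectively onto those of $f_0(F_0)$. It therefore maps the vertices onto those of $f_0(F_0)$. The two vertex sets have the same size, so $f$ is an isomorphism of the unmarked colored trees. The coefficient is thus

$$\sum_{\mathcal S}\lambda_{(F_0,\mathcal S)}N_{\mathcal S}\prod_{e\in\mathcal S}\nu\{f_0(e)\},\tag{16}$$

where $\mathcal S$ ranges over the sets of marked edges, and $N_{\mathcal S}>0$ counts the automorphisms of $(F_0,\mathcal S)$.

The linear forms $\nu\{f_0(e)\}$ in $\rho$ are linearly independent. Indeed, every nonempty set of edges of a tree contains an edge with a vertex in no other edge of the set, and $\beta_0\ne0$. The products in (16) are then distinct monomials in independent forms. So every $\lambda_{(F_0,\mathcal S)}$ is zero, as required.

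Each $t_F$ vanishes at $q=0$, so no nontrivial linear combination of the $t_F$ is constant. Hence there are finitely many points $(q^{(i)},\rho^{(i)})$ whose Jacobians have columns that together span $\mathbb R^{\mathcal F}$.

Take $U$ large enough to place these points on disjoint blocks of types. Set $q=0$ on tuples that do not lie within one block. Since trees are connected, $t_F$ is then the sum of its values on the blocks, so the Jacobian is surjective at this point. Some maximal minor of the Jacobian is therefore a nonzero polynomial, and it is nonzero on a dense set.

Choose a point of that set with $q$ close to one and $|\rho|<1$. Rescale $q$ to have average one. This preserves the rank, because each $t_F$ is homogeneous in $q$. ∎

By the implicit function theorem, for every $(b,D)$ close enough to $(\beta_0,0)$ there is $(q_1,\rho_1)$, with $1/2<q_1<2$ and $|\rho_1|<1$, such that

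$$t_F(q_1,\rho_1;b,D)=t_F(q_0,\rho_0;\beta_0,0)\qquad\text{for all }F\in\mathcal F.\tag{17}$$

Summing (17) over the unmarked trees with one edge shows that $q_1$ also averages to one.

*The priors.* Let $k\asymp n^{1+2/L}$ be a power of two, and put

$$\tau=(kU)^{-s},\qquad\beta_1=\beta_0+\kappa\tau,\qquad D_j=(\beta_1^{j-1}-\beta_0^{j-1})/\tau.$$

For a small fixed $\kappa>0$, (17) can be solved at $(\beta_1,D)$ for all large $n$.

Give the two halves of $[0,1]$ the two colors, and let $\bar m(x)=\pm1/12$ accordingly. Divide each of the $k$ cells into $U$ equal subcells. Assign the $U$ types of the cell's color to its subcells by a uniform random permutation, independently across cells. Write $z(x)$ for the type of the point $x$.

Under hypothesis $h\in\{0,1\}$, take

$$p(\mathbf x)=q_h\{z(x_1),\dots,z(x_J)\},\qquad m(x)=\bar m(x)+\tau\rho_h\{z(x)\}.$$

Let $Y\in\{-1,1\}$ have conditional mean

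$$A_{\beta_h}m(\mathbf x)=A_{\beta_0}\bar m(\mathbf x)+\tau\nu_h\{z(x_1),\dots,z(x_J)\}.\tag{18}$$

Here $\nu_0$ is computed from $(\rho_0;\beta_0,0)$ and $\nu_1$ from $(\rho_1;\beta_1,D)$.

The function $p$ is a density with values in $(1/2,2)$. Both $m$ and $\sigma^2$ are $kU$-histograms within $C\tau$ of $2$-histograms, with $C$ depending only on $J$. After centering $m$, these distributions therefore belong to $\mathcal P$ with $\gamma=0$.

*Comparison of the mixtures.* Form the bipartite multigraph that joins each observation to the $J$ cells containing its coordinates. Let $\mathcal G$ be the event that this graph is a forest without repeated edges, and that each component contains at most $L$ observations.

Given the permutations, the regressors are i.i.d. with density at most two. The expected number of cycles through $l\ge1$ observations is at most $(Cn/k)^l$. The expected number of connected sets of $L+1$ observations is at most $Cn^{L+1}k^{-L}=O(n^{-1})$. Hence $\mathcal G$ has probability tending to one under both mixtures.

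On $\mathcal G$, each mixture density factorizes over components. Within a component, expand the likelihood using (18). The result is a linear combination, with coefficients that do not depend on $h$, of the expectations

$$E\prod_iq_h(\mathbf z_i)\prod_{i\in\mathcal S}\nu_h(\mathbf z_i).\tag{19}$$

Here $\mathbf z_i$ is the tuple of types of observation $i$, and $\mathcal S$ ranges over subsets of the component.

The types of the occupied subcells are uniform over the color preserving maps that are injective within each cell. By inclusion–exclusion, (19) is a linear combination of unrestricted sums over maps, in which some subcells of the same cell have been identified. The coefficients again do not depend on $h$.

Each resulting structure arises from the tree of cells by splitting vertices, so it is a forest with at most $L$ edges. Its unrestricted sum is a product of polynomials $t_F$ with $F\in\mathcal F$. By (17), the two mixture densities agree on $\mathcal G$.

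The total variation distance therefore tends to zero. Under one of the mixtures, any estimate errs by at least $\kappa\tau/2$ with probability at least $1/2-o(1)$. Since $\tau\asymp n^{-s(1+2/L)}$, we have $\kappa\tau/2\ge n^{-s'}$ for large $n$. ∎

### 7.8 Proof of Theorem 5

Fix $l$. The observations in the pilot and in the $l$th subseries are at least $d$ time units apart. By the definition of absolute regularity and induction, their joint law is within $Cne^{-cd}$ of the product law in total variation. Here $c$ and $C$ also depend on the mixing rate. Every probability bound obtained from Lemmas 1 and 3 therefore holds for each subseries up to this error. The sum of these errors over $l$ tends to zero.

Call a sequence *negligible* if it is $O\{(\log n)^{-A}\}$ for every $A$. By B(iii) and (4), the bound on $\xi$ in Lemma 1 is negligible. So are $k/n_1$ and $n^{1/2}Mk^{-(s+\gamma)}$. With $T$ fixed as in Section 7.5, Markov's inequality and a union bound show that (12) holds for all $d$ subseries with probability tending to one.

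Put $u_n=d^3n^{-1/2}$. As in (13), the probability that $|Z_l(b)|\ge c_*|b-\beta|/16$ for some $l$ and some grid point with $u_n\le|b-\beta|\le\rho$ is at most

$$Cd\,\frac n{n_1}\,\frac1{n^{1/2}u_n}+o(1)=O(d^{-1})+o(1).$$

Also $\max_l\sup_b|B_l(b)|=o_P(n^{-1/2})$. The sign argument of Section 7.5 therefore applies to the average $S$. It gives $|\widehat\beta-\beta|\le2u_n$ with probability tending to one.

Now take $T=\lambda_n^{1/8}$. Then $E\zeta(b)$ is negligible, uniformly for $|b-\beta|\le3u_n$. This range contains $O(d^3)$ grid points. Markov's inequality and a union bound over these points and the $d$ subseries show that (14) holds for all of them simultaneously. Averaging over $l$ yields

$$\widehat\beta-\beta=I_k^{-1}(dn_1)^{-1}\sum_t\sigma^{-2}(\mathbf X_t)e_k(\mathbf X_t)\epsilon_t+o_P(n^{-1/2}),\qquad\widehat I=I_k+o_P(1).$$

The sum runs over $dn_1\sim n$ consecutive times.

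By B(ii), the summands are martingale differences. Since $\|e_k-e\|\to0$, replacing $e_k$ by $e$ changes the average by $o_P(n^{-1/2})$. The sequence $\sigma^{-2}(\mathbf X_t)e(\mathbf X_t)\epsilon_t$ is a stationary ergodic martingale difference sequence with variance $I$. The normalized sums of such a sequence converge to $N(0,I)$ (Billingsley, 1961). Together with $I_k\to I$, this proves the theorem. ∎
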